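# Causal Certification of Digital Twins under Arbitrary Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounded data can show that a digital twin is wrong. We prove that, for a standard class of stochastic dynamics, they can also show that it is right. Suppose each state is an unknown function of the past and of a binary action, plus a disturbance with unknown distribution and unknown state-dependent scale. The agent who generated the data may see the disturbance and react to it in any way. Causal effects are nevertheless point identified, with no instrument, proxy or model of the agent. It suffices that the propensity score has no atoms and that the twin's noise is regular, as Gaussian, Laplace and gamma noise are. A twin is then correct exactly when its residuals have the distribution it claims. The result extends to equally spaced doses with a linear effect, and fails for three unrestricted actions. For one transition with constant scale we also give a finite-sample certificate. Certifying a Gaussian twin to accuracy $\epsilon$ takes $\exp(\tilde\Theta(\epsilon^{-2}))$ observations against the worst agent. The usual nonparametric rate is attained under a condition that can be checked from the data.

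## 1 Introduction

### 1.1 Motivation

A digital twin is a simulator used to predict the effects of actions on a real system. Often the only evidence about its accuracy comes from logs in which the actions were chosen by someone who knew more than was recorded. Taufiq (2024, Chapter 4), based on Cornish et al. (2023), shows that such data cannot certify a twin in general, and develops tests that falsify it instead. A twin that survives those tests may still be wrong.

That work notes one exception which asks nothing of the agent: a deterministic process cannot be confounded (Taufiq, 2024, Appendix C.5). We ask whether certification remains possible once noise is added. Consider a transition from a state $X$, under an action $A\in\{0,1\}$, to the outcome

$$Y=\alpha(X)+\beta(X)A+\sigma(X)W,\qquad W\perp X. \tag{1}$$

The three functions and the law of $W$ are unknown. The disturbance $W$ is an unmeasured confounder, since $A$ may depend on it arbitrarily.

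The problem looks hopeless. The state is not an instrument, because it affects $Y$ directly. Whatever we guess for $\beta$, we can adjust $\alpha$ and $\sigma$ so that the residual has conditional mean zero and variance one.

### 1.2 Contribution

We show that the discreteness of the action is enough to identify (1).

- Theorem 1 identifies $\beta$ and the interventional distributions, whatever the dependence between $A$ and $W$. Apart from (1), its conditions concern only the twin and the observed data.
- Theorem 2 deduces a necessary and sufficient observable condition for a twin to be correct over any horizon.
- Proposition 3 allows the scale to depend on the action when the noise is Gaussian. Proposition 4 shows that the conditions of Theorem 1 on the actions, noise and propensity score cannot be dropped.
- Theorems 5 and 6 give a finite-sample certificate and a lower bound. For Gaussian twins these determine the logarithm of the sample size up to a factor of order $\log(1/\epsilon)$. Proposition 7 gives polynomial rates.

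### 1.3 Related work

Heckman (1978) identifies a version of (1) by assuming a probit agent whose error is jointly normal with $W$. Later approaches without an excluded instrument rely on the behaviour of selection in the tails (Chamberlain, 1986; D'Haultfœuille and Maurel, 2013), on moment restrictions that exploit heteroscedasticity (Lewbel, 2012; Tchetgen Tchetgen et al., 2021), or on index structure (Escanciano et al., 2016). Ma et al. (2024) and Cai et al. (2025) restrict both the outcome distribution and the selection probabilities. To our knowledge, no earlier result identifies (1) with nonparametric coefficients, unknown noise and an unrestricted selection rule.

Independence of residuals as an identifying restriction goes back at least to Manski (1983). It underlies the instrumental variable methods of Chernozhukov and Hansen (2005) and Saengkyongam et al. (2022). Evaluating a characteristic function at the frequencies of a lattice is a standard device in the theory of dithered quantisation (Schuchman, 1964). Fourier arguments also identify symmetric two-component mixtures (Bordes et al., 2006), but there the label is independent of the noise.

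Recent work on twin validation considers cross-world estimands (Laudy, 2026), equilibrium systems (Dadgostari and Nazemi, 2026) and lack of support (Cao, 2026). We know of no earlier certificate for a stochastic twin from arbitrarily confounded data.

## 2 Causal formulation

### 2.1 The real-world process

States lie in $\mathbb R^d$. Actions lie in a finite set $\mathcal A\subset\mathbb Z$ with at least two elements. Products and quotients of vectors are taken coordinatewise. The potential outcomes satisfy

$$X_t(a_{1:t})=\alpha_t(h)+\beta_t(h)\,a_t+\sigma_t(h)\,W_t,\qquad h=(X_{0:t-1}(a_{1:t-1}),a_{1:t-1}), \tag{2}$$

for $t=1,\dots,T$, where $\sigma_t>0$ and $W_{1:T}\perp X_0$. For binary actions, linearity in $a_t$ is no restriction. The substantive assumption is that the disturbance enters additively and is not changed by the action.

An agent chooses actions $A_{1:T}$, which may depend on the disturbances. We observe these actions and the states $X_t:=X_t(A_{1:t})$. The observed history is $H_t=(X_{0:t-1},A_{1:t-1})$.

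### 2.2 The digital twin

The twin starts from $X_0$ and follows (2) with known coefficients $\hat\alpha_t,\hat\beta_t,\hat\sigma_t$ and its own noise $\hat W_{1:T}\perp X_0$. Its *residuals* on an observed trajectory are

$$R_t=\frac{X_t-\hat\alpha_t(H_t)-\hat\beta_t(H_t)A_t}{\hat\sigma_t(H_t)}. \tag{3}$$

**Definition (Regular noise).** A real random variable $R$ is *regular* if $\mathbb E e^{c|R|}<\infty$ for some $c>0$, and the modulus of its characteristic function is strictly decreasing on $[0,\infty)$.

The Gaussian, Laplace, logistic, gamma and Gumbel laws are regular. We will not assume that the real noise is regular.

### 2.3 Correctness

Following Cornish et al. (2023), the twin is *interventionally correct* if, for every fixed $a_{1:T}$, its trajectory has the same law as $X_{0:T}(a_{1:T})$.

## 3 Identification under arbitrary confounding

### 3.1 Statement of result

We begin with one transition and a scalar outcome. All proofs are in the Appendix.

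**Theorem 1.** *Let $X$ take values in any measurable space, let $A\in\mathcal A$, and suppose*

$$Y=\alpha(X)+\beta(X)A+\sigma(X)W=\hat\alpha(X)+\hat\beta(X)A+\hat\sigma(X)R,$$

*where the coefficients are measurable, $\sigma,\hat\sigma>0$, and each of $W$ and $R$ is independent of $X$. Suppose that $R$ is regular and that the law of $p(X):=\mathbb E[A\mid X]$ has no atoms. Then there are constants $m\in\mathbb R$ and $s>0$ such that, almost surely,*

$$\beta=\hat\beta,\qquad \sigma=s\hat\sigma,\qquad \alpha=\hat\alpha+m\hat\sigma, \tag{4}$$

*and hence $R=m+sW$. If $\sigma/\hat\sigma$ is assumed constant, the monotonicity condition may be replaced by the weaker condition that $R$ is not uniformly distributed modulo any positive number.*

The constants $m$ and $s$ only change the units of the noise. In particular, the conditional treatment effect $\beta$ is identified.

**Intuition.** Take unit scales and centred noise, and suppose the twin's effect is wrong by a constant $\Delta\neq0$. Then $R=W+\Delta(A-p(X))$. The agent's choice moves $R$ by an integer multiple of $\Delta$, so it has no influence on $R$ modulo $\Delta$. Therefore

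$$\mathbb E[e^{2\pi iR/\Delta}\mid X]=\mathbb E[e^{2\pi iW/\Delta}]\;e^{-2\pi ip(X)}.$$

Wrapped around a circle of circumference $\Delta$, the residual is rotated by $p(X)$ turns. No agent can hide this dependence on $X$. The proof must also exclude errors in the effect and the scale that vary with the state so as to cancel the rotation.

The theorem can be applied conditionally on further covariates, on which the law of $W$ may depend freely. It also allows action-specific disturbances $W_a\perp X$ that have a common law given $(X,A)$, since then $W_A\perp X$. This is the analogue of rank similarity in Chernozhukov and Hansen (2005).

### 3.2 Certifying a twin

**Theorem 2.** *Let the coefficients of the process and the twin be continuous.*

*(a) Suppose both sets of coefficients are time-invariant functions of the current state. Suppose $X_0$ has full support, $\mathbb E[A_1\mid X_0]$ has no atoms, and the coordinates of $\hat W_1$ are regular. Then, for any agent, the twin is interventionally correct if and only if $(X_0,R_{1:T})$ has the same law as $(X_0,\hat W_{1:T})$.*

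*(b) Let the coefficients depend on time and on the whole history. Suppose the $\hat W_t$ are independent and have regular coordinates. For each $t$, suppose $W_t\perp H_t$, $H_t$ has full support, and $\mathbb E[A_t\mid H_t]$ has no atoms. Then the twin is interventionally correct if and only if each $R_t$ is independent of $H_t$ and has the law of $\hat W_t$.*

*In both cases, a correct twin driven by the residuals $R_{1:T}$ reproduces every potential outcome $X_{0:T}(a_{1:T})$ almost surely.*

In (a), the disturbances may be serially dependent and the agent may know all of them in advance. This is arbitrary confounding in the sense of Cornish et al. (2023). In (b), the agent may react to the current disturbance but cannot anticipate later ones.

### 3.3 Action-dependent noise

For Gaussian noise, the scale may also depend on the action. Individual effects then vary with $W$, and the agent may select on them.

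**Proposition 3.** *Let $A\in\{0,1\}$ with $0<\mathbb P(A=1)<1$. Suppose $Y=\mu_A+\sigma_AW=\hat\mu_A+\hat\sigma_AR$, where the scales are positive and $W$ and $R$ are each standard normal. Then $\mu_a=\hat\mu_a$ and $\sigma_a=\hat\sigma_a$ for both actions.*

This applies at each history separately, so it needs no variation in the propensity score.

### 3.4 Optimality

**Proposition 4.** *Consider a twin $\hat f(X,a)+\hat W$ whose noise has density $\phi$. In each case below there are a process $Y(a)=f(X,a)+W$ with $W\perp X$, and an agent with the stated propensities, such that the twin's residual is independent of $X$ with density $\phi$, although the twin misstates a treatment effect at every state.*

*(a) (Three unrestricted actions.) $\mathcal A=\{-1,0,1\}$, $f$ need not be linear in $a$, and $\phi$ is any continuous density. The propensities $p_a(x)$ are any positive functions with $\inf p_0>0$.*

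*(b) (A uniform component.) $A$ is binary, $\hat W$ is the sum of a uniform variable and an independent variable, and $p$ is arbitrary.*

*(c) (Discrete propensity.) $A$ is binary, $\phi$ is Gaussian, and $p$ takes finitely many values in $(0,1)$.*

*(d) (Heavy tails.) $A$ is binary, $\phi$ is Student's $t_3$ density, and $p$ is any function with values in $[\gamma/2,\gamma]$, for a sufficiently small constant $\gamma$.*

Case (b) corresponds to the uniform selection model of Olsen (1980). In (d) the characteristic function is positive and strictly decreasing, so only the exponential moment is missing.

## 4 Certification methodology

### 4.1 Finite-sample procedure

We now take one transition, a binary action, a scalar outcome and a constant scale, with $X\in[0,1]^q$. The twin is $\hat f(X,a)+\hat W$, where $\hat W$ is centred, has an exponential moment, and has characteristic function $\hat\psi$. The real process is

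$$Y(a)=\hat f(X,a)+g(X,a)+W,\qquad W\perp X. \tag{5}$$

For some $B\ge1$, we assume that $|g|\le B$ and that $g$ is $B$-Lipschitz in $x$ for the maximum norm. The law of $W$ and the agent are arbitrary. The twin's error in the treatment effect is $\Delta(x)=g(x,1)-g(x,0)$.

Fix $\gamma\in(0,1/10]$, $\delta\in(0,1)$, and $\eta$ with $1/\eta$ an integer. Divide the cube into cells $C_j$ of side $\eta$, and put $N=\lceil\eta^{-2}\log(8\eta^{-q}/\delta)\rceil$. Given $n$ i.i.d. observations, let $\tilde p_j$ be the treated fraction in $C_j$. The twin *passes* if:

1. every cell contains at least $N$ observations;
2. in every cell, the empirical distribution function of $R=Y-\hat f(X,A)$ is uniformly within $\eta$ of that of $\hat W$;
3. every $\tilde p_j$ lies in $[2\gamma,1-2\gamma]$, and $\max_j\tilde p_j-\min_j\tilde p_j\ge2\gamma$.

Call the twin *$\epsilon$-accurate* if $\sup|\Delta|<\epsilon$ and, at every $(x,a)$, its outcome distribution is within Lévy distance $2\epsilon$ of the real interventional distribution.

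**Theorem 5.** *Let $\hat W$ be standard normal. There is $K=K(B,\gamma)$ such that the following hold for $\epsilon\le1/2$ and $\eta\le\exp(-K\epsilon^{-2}\log(1/\epsilon))$.*

*(a) For every process (5) and every agent, a twin that is not $\epsilon$-accurate passes with probability at most $\delta$.*

*(b) Suppose $X$ has density at least $1/B$ and $3\gamma\le p\le1-3\gamma$. Suppose there are two cubes of side $\gamma$ such that every value of $p$ on one exceeds every value on the other by at least $3\gamma$. If $n\ge8BN\eta^{-q}$, a correct twin passes with probability at least $1-2\delta$.*

For fixed $B,\gamma,q,\delta$, it therefore suffices to have $\log n=O(\epsilon^{-2}\log(1/\epsilon))$.

### 4.2 Optimality

**Theorem 6.** *Let $\hat W$ have a positive log-concave density, and put*

$$\kappa=\sum_{k\neq0}|\hat\psi(2\pi k/\epsilon)|^2.$$

*For every law of $X$ and every $p$ with values in $(0,1)$, there are two processes, each with an agent whose propensity is uniformly within $\sqrt\kappa$ of $p$, with the following properties. The twin is correct for the first. The second has $g(x,a)=-\epsilon(a-p(x))$. Any procedure that passes the twin with probability at least $2/3$ under the first and at most $1/3$ under the second needs $n\ge1/(3\kappa)$.*

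For standard normal noise and $\epsilon\le1$, this gives $n\ge e^{4\pi^2/\epsilon^2}/9$. With uniform $X$, $p(x)=(1+x_1)/3$ and small $\gamma$, both processes fall within the setting of Theorem 5. Its exponent is therefore optimal up to a factor of order $\log(1/\epsilon)$.

### 4.3 Faster rates

The agent in Theorem 6 is tuned to the error it hides. The data can reveal that the actual agent is less difficult. Let $\tilde\lambda_j$ be the average of $(A-\tilde p_j)e^{iR}$ over $C_j$, and write $^*$ for complex conjugation.

**Proposition 7.** *Put $\tau=\eta\log^2(1/\eta)$. There are $C,\eta_0>0$, depending only on $B$, $\gamma$ and the law of $\hat W$, such that for $\eta\le\eta_0$ the following implications hold with probability at least $1-\delta$.*

*(a) Let $\hat W$ be standard normal. If the twin passes, $\min_j|\tilde\lambda_j|\ge2\gamma$, and $\max_{j,l}|\operatorname{Im}(\tilde\lambda_j\tilde\lambda_l^*)|\ge2\gamma$, then $\sup|\Delta|\le C\tau$.*

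*(b) Let $|\hat\psi(\xi)|\ge c(1+|\xi|)^{-b}$ for constants $b,c>0$, as for Laplace or gamma noise. If checks 1 and 2 hold and some cell has no treated observation, then $|\Delta|^{b+1}\le C\tau$ on every cell with $\tilde p_j\in[2\gamma,1-2\gamma]$.*

When $X$ has density bounded below, (a) gives accuracy $n^{-1/(q+2)}$ up to logarithms. This is the rate of Lipschitz regression without confounding.

For an example, take the probit agent $A=\mathbb 1(Z>c(X))$, where $(W,Z)$ is standard bivariate normal with correlation $r\ne0$ and is independent of $X$. The conditional covariance of $A$ and $e^{iW}$ is a positive multiple of $i\int_0^re^{u^2/2+ic(x)u}\,du$. This is nonzero and rotates as $c(x)$ varies near zero, as (a) requires.

## 5 Discussion

For additive disturbances and a binary action, confounding does not prevent certification. An assumption about the process can replace assumptions about what the agent knew.

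That assumption is substantive. The data can refute (2), but by the non-identifiability theorem of Cornish et al. (2023) they cannot establish it. Theorem 6 also shows that identification can be very weak when the noise is smooth and the agent is adversarial. Our finite-sample results cover one transition with constant scale, and leave a logarithmic gap in the exponent. We have not determined whether an unknown noise law can be combined with an action-dependent scale.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Put $s=\sigma/\hat\sigma$, $c=(\alpha-\hat\alpha)/\hat\sigma$ and $\Delta=(\beta-\hat\beta)/\hat\sigma$, so that

$$R=s(X)W+c(X)+\Delta(X)A.$$

Fix a set $S$ of states with probability one such that, for $x\in S$, the number $p(x)$ is irrational and the conditional laws of $W$ and $R$ given $X=x$ equal their marginal laws.

Since $A$ is bounded, conditioning on one such $x$ shows that $W$ has an exponential moment. Centre $W$ and $R$, absorbing their means into $c$. Their characteristic functions $\psi$ and $\hat\psi$ are real-analytic on $\mathbb R$. Taking conditional means gives $c=-\Delta p$ on $S$.

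Suppose that $S'=\{x\in S:\Delta(x)\neq0\}$ has positive probability. For $x\in S'$, put $\xi_x=2\pi/\Delta(x)$ and $\omega_x=s(x)\xi_x$. Because $A$ is an integer,

$$\hat\psi(k\xi_x)=\psi(k\omega_x)\,e^{-2\pi ikp(x)}\qquad\text{for all }k\in\mathbb Z. \tag{6}$$

*Step 1: the set $E=\{\omega_x:x\in S'\}$ is uncountable.* We have $|\hat\psi(\xi_x)|=|\psi(\omega_x)|$, and $\xi_x$ has the sign of $\omega_x$. By regularity, $\omega_x$ therefore determines $\xi_x$. Since $\hat\psi(\xi_x)\ne0$, it also determines $p(x)$ modulo one. If $E$ were countable, $p$ would take countably many values on $S'$, and $p(X)$ would have an atom.

*Step 2: $s$ is constant along an uncountable part of $E$.* The functions $u=|\psi|^2$ and $\hat u=|\hat\psi|^2$ are analytic and nonconstant. So $u$ has countable level sets and $\hat u$ has countably many critical points. Hence $\hat u'(\xi_x)\neq0$ for all but countably many $\omega_x\in E$. Choose such a point $\omega_0=\omega_{x_0}$ with the further property that each of its neighbourhoods meets $E$ in an uncountable set. This is possible because only countably many points of $E$ lack that property.

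By the inverse function theorem, on an open interval $J\ni\omega_0$ avoiding zero there is an analytic function $v$, with the sign of $\omega_0$, such that $\hat u(v(\omega))=u(\omega)$. Regularity gives $v(\omega_x)=\xi_x$ whenever $\omega_x\in J$. By (6), for each $k\ge1$,

$$\hat u(kv(\omega))=u(k\omega)$$

on $E\cap J$, and therefore on all of $J$.

If $\omega\in J$ and $k\omega=l\omega_0$ for positive integers $k,l$, it follows that $\hat u(kv(\omega))=\hat u(lv(\omega_0))$. Thus $kv(\omega)=lv(\omega_0)$, or $v(\omega)/\omega=v(\omega_0)/\omega_0$. Such points are dense in $J$, so $v(\omega)/\omega$ is constant on $J$. Consequently $s(x)=s_0:=s(x_0)$ whenever $\omega_x\in J$.

*Step 3: the noise laws agree.* Put $\psi_0(\xi)=\psi(s_0\xi)$. Equation (6) with $k=1,2$ gives

$$\hat\psi(2\xi)\,\psi_0(\xi)^2=\psi_0(2\xi)\,\hat\psi(\xi)^2$$

for uncountably many $\xi$, and hence for all $\xi$. Near zero, the analytic function $\ell=\log(\hat\psi/\psi_0)$ therefore satisfies $\ell(2\xi)=2\ell(\xi)$. Its power series has only a linear term, which vanishes because both variables are centred. So $\psi_0=\hat\psi$ everywhere.

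Now (6) at $x_0$ gives $e^{2\pi ip(x_0)}=1$, although $p(x_0)$ is irrational. This contradiction shows that $\Delta(X)=0$ almost surely. The centred variables then satisfy $R=s(X)W$, and comparing conditional variances shows that $s(X)$ is constant. Undoing the centring gives (4).

For the last assertion, $s$ is constant. Then $\omega_x$ determines $\xi_x$ directly and Step 2 is unnecessary. Since $R$ is not uniform modulo $|\Delta(x)|$, there is a least $k\ge1$ with $\hat\psi(k\xi_x)\neq0$. Using this $k$, Step 1 determines $kp(x)$ modulo one, which still leaves countably many values. Step 3 then gives $kp(x)\in\mathbb Z$, again a contradiction. ∎

### A.2 Proof of Theorem 2

Call the twin *matched* if, for each $t$, the identities (4) hold at every history for some constant vectors $m_t,s_t$.

Suppose the twin is matched. Then $R_t=m_t+s_tW_t$, and (2) is the twin's own recursion driven by $R_{1:T}$. For fixed $X_0$ and $a_{1:T}$, that recursion is a bijection between noise sequences and trajectories. So the twin is correct exactly when $(X_0,R_{1:T})$ has the law of $(X_0,\hat W_{1:T})$. In case (b) we have $R_t\perp H_t$, and $(X_0,R_{1:t-1})$ is a function of $H_t$, so this is equivalent to the stated condition.

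It remains to show that each side of the equivalence implies that the twin is matched. In case (a) it suffices to treat $t=1$. In case (b), fix any $t$.

If the residual condition holds, apply Theorem 1 to each coordinate with $X=H_t$. This gives (4) almost surely, and hence everywhere by continuity and full support.

Suppose instead that the twin is correct. Under fixed actions, $W_t$ and $\hat W_t$ are independent of their respective pasts. So for almost every interventional history and every $a$, the variables $\alpha_t+\beta_ta+\sigma_tW_t$ and $\hat\alpha_t+\hat\beta_ta+\hat\sigma_t\hat W_t$ have the same law. Comparing variances and means gives (4), with

$$s_t=\operatorname{sd}(\hat W_t)/\operatorname{sd}(W_t),\qquad m_t=\mathbb E\hat W_t-s_t\mathbb EW_t.$$

A set of histories that is null under every fixed action sequence is also null for $H_t$. Thus (4) again extends to every history. ∎

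### A.3 Proof of Proposition 3

Write $R=m_A+s_AW$ with $s_a>0$, and let $p=\mathbb P(A=1)$. We must show that $m_a=0$ and $s_a=1$.

First let $s_0=s_1=s$. If $\Delta=m_1-m_0\neq0$, the argument for (6) gives $e^{-\xi^2/2}=e^{-s^2\xi^2/2}e^{-2\pi ip}$ at $\xi=2\pi/\Delta$. This is impossible for $0<p<1$. So $m_0=m_1$, and means and variances give the claim.

Now let $s_0\ne s_1$. The two affine maps agree at some point $z$, with common value $z'$, so $R-z'=s_A(W-z)$. Then $\mathbb P(R>z')=\mathbb P(W>z)$, which forces $z'=z$. Taking logarithms of absolute values and then means gives $\log s_A=\Delta(A-p)$, where now $\Delta=\log(s_1/s_0)$. Put $\omega=2\pi/\Delta$ and

$$v(y)=\mathbb E[\mathbb 1(W>y)(W-y)^{i\omega}]=\int_0^\infty t^{i\omega}\varphi(t+y)\,dt,$$

where $\varphi$ is the standard normal density. Since $s_A^{i\omega}=e^{-2\pi ip}$, we obtain $v(z)=e^{-2\pi ip}v(z)$, so $v(z)=0$.

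We show that $v$ has no real zero. The identity $\varphi''(y)+y\varphi'(y)+\varphi(y)=0$ and an integration by parts give $v''+yv'=i\omega v$. Multiply by $e^{y^2/2}v^*$ and integrate over $[z,\infty)$. The boundary terms vanish, because $v(z)=0$ and $|v|,|v'|\le\varphi$ on $[1,\infty)$. Hence

$$-\int_z^\infty e^{y^2/2}|v'|^2\,dy=i\omega\int_z^\infty e^{y^2/2}|v|^2\,dy.$$

So $v=0$ on $[z,\infty)$, and everywhere by the differential equation. But $|v(y)|\to1$ as $y\to-\infty$, a contradiction. ∎

### A.4 Proof of Proposition 4

In each case we construct $(R,A)$ given $X=x$, together with shifts $D(x,a)$, so that $R$ has density $\phi$ and the law of $W=R+D(x,A)$ does not depend on $x$. Then $f=\hat f-D$ is the required process. Below, $U$ is uniform on $[0,1]$.

(a) Choose $h$ so that the lower step function of $\phi$ on the grid $h\mathbb Z$ has mass at least $1-\inf p_0$. At each $x$ we can then write $\phi$ as a mixture. One component has weight $p_1+p_{-1}$ and is the law of $h(Z+U)$, with $Z$ an integer variable independent of $U$. On the other component set $A=0$.

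On the first component, put $r=p_1/(p_1+p_{-1})$. Set $A=1$ if $U<r$ and $A=-1$ otherwise. Take $D(x,0)=0$, $D(x,1)=h(1-r)$ and $D(x,-1)=-hr$. These shifts replace $U$ by $U-r$ modulo one, so $W$ has density $\phi$.

(b) Write $R=V+hU$ with $V\perp U$. Set $A=\mathbb 1(U<p(x))$ and $D(x,a)=h(a-p(x))$. This is the same rotation.

For (c) and (d), put $\Delta_x=c/p(x)$ with $c>0$ small, and let $u_x$ be the uniform density on $[0,\Delta_x]$. It suffices to find probability densities $\nu$ and $\mu_x$ such that

$$\mu_x*u_x=\nu,\qquad p(x)\mu_x\le\phi.$$

Indeed, let the agent treat with probability $p(x)\mu_x(R)/\phi(R)$, and take $D(x,a)=\Delta_xa$. Then $W$ has density

$$\phi+p(x)\big(\mu_x(\cdot-\Delta_x)-\mu_x\big)=\phi-c\nu',$$

which does not depend on $x$.

(c) Choose a continuous, compactly supported density $\mu$ with $(\max p)\mu<\phi$. Let $\nu$ be the convolution of $\mu$ with the finitely many distinct $u_x$. Let $\mu_x$ be the same convolution with $u_x$ omitted. As $c\to0$, each $\mu_x$ tends uniformly to $\mu$ with support in a fixed compact set. So $p(x)\mu_x\le\phi$ for small $c$.

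(d) Let $\nu(w)$ be proportional to $(\sin w/w)^4+(\cos w/(w+\pi/2))^4$. Its Fourier transform is supported in $[-4,4]$. Both $\nu$ and $\phi$ are comparable to $(1+|w|)^{-4}$, so $2\gamma\nu\le\phi$ for small $\gamma$.

Let $\chi$ be a smooth, even, compactly supported function equal to one on $[-4,4]$. Define $k_x$ through its Fourier transform by $\mathcal Fk_x=\chi\,(1/\mathcal Fu_x-1)$, and put $\mu_x=\nu+\nu*k_x$. Then $\mu_x*u_x=\nu$. As $c\to0$, $k_x\to0$ in the Schwartz space, uniformly in $x$. For small $c$ we therefore have $|\nu*k_x|\le\nu$, and so $0\le\mu_x\le2\nu$. ∎

### A.5 Proof of Theorem 5

Constants $c,C$ depend only on $B$, $\gamma$ and the law of $\hat W$. By enlarging $K$ we may assume that $\eta$ is small. Put

$$p_j=\mathbb P(A=1\mid X\in C_j),\qquad \lambda_j=\mathbb E[(A-p_j)e^{iR}\mid X\in C_j].$$

*Concentration.* Condition on the cell containing each observation. We use Hoeffding's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality. The latter bounds by $2e^{-2N\eta^2}$ the probability that an empirical distribution function from at least $N$ points has uniform error above $\eta$ (Massart, 1990). With probability at least $1-\delta$, in every cell with at least $N$ observations, the empirical distribution function and $\tilde p_j$ have error at most $\eta$, and $|\tilde\lambda_j-\lambda_j|\le4\eta$. Call this event $\mathcal E$.

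*Part (b).* Each cell count has mean at least $8N$. By a Chernoff bound, check 1 fails with probability at most $\eta^{-q}e^{-N}\le\delta$. For a correct twin, $g$ is constant and $R$ is standard normal in each cell. Each of the two cubes contains a cell. So checks 2 and 3 hold on $\mathcal E$ whenever check 1 does.

*Part (a).* Suppose $\mathcal E$ holds and the twin passes. In every cell, the law of $R$ is then within Kolmogorov distance $2\eta$ of that of $\hat W$. All $p_j$ lie in $[\gamma,1-\gamma]$, and two of them differ by at least $\gamma$. We show that these facts imply $\epsilon$-accuracy.

*Step 1: an approximate form of (6).* This step uses only the Kolmogorov bound and the exponential moment of $\hat W$.

Let $W'$ be $W$ clipped to $[-t,t]$, where $t=\log^{3/2}(1/\eta)$. Then $W'\perp X$, and

$$\mathbb P(W'\ne W)\le4\eta+\mathbb P(|\hat W|>t-B)\le5\eta.$$

In each cell, $W'+g(X,A)$ is bounded by $t+B$ and is within Kolmogorov distance $7\eta$ of $\hat W$. So for each fixed $x\in C_j$, the law of $W'+g(x,A)$ given $X\in C_j$ is within Wasserstein-1 distance

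$$14\eta(t+B)+\mathbb E(|\hat W|-t)_++B\eta\le\tau:=\eta\log^2(1/\eta)$$

of the law of $\hat W$.

Fix any cell $C_1$ and a point $x_1\in C_1$. Couple $\hat W$ to $(W',A)$ in that cell so as to attain this bound. Put $V=\hat W-g(x_1,A)$ and $\mu=\mathbb EV$, and let $\psi$ be the characteristic function of $V-\mu$. The laws of $V$ and $W'$ are within Wasserstein distance $\tau$. Comparing means gives

$$|\mu+g(x,0)+p_j\Delta(x)|\le2\tau\qquad(x\in C_j). \tag{7}$$

If $\Delta(x)\neq0$, put $\xi_x=2\pi/\Delta(x)$. At a frequency $k\xi_x$, the conditional characteristic function of $W'+g(x,A)$ equals that of $W'+g(x,0)$. The two Wasserstein bounds and (7) therefore give

$$\big|\psi(k\xi_x)-\hat\psi(k\xi_x)e^{2\pi ikp_j}\big|\le4\tau|k\xi_x|\qquad(x\in C_j,\ k\in\mathbb Z). \tag{8}$$

*Step 2: an interval of frequencies.* Suppose $\max|\Delta|\ge\epsilon$. By symmetry, assume the maximum is attained at a positive value. Put $\xi_0=2\pi/\max\Delta$ and $M=1+2\pi/\epsilon$.

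Since $\Delta$ is continuous on a connected set, there is an interval $I=[\xi_0,\xi_0+\ell]$, with $\ell\le1$, all of whose points have the form $\xi_x$. We can choose it so that either $\ell=1$, or $\Delta>0$ and $\xi_x\in I$ for every $x$.

Put $\rho(z)=\psi(z)e^{z^2/2}$. Since $|V-\mu|\le|\hat W|+2B$, this function is entire, and

$$|\rho(z)|\le2e^{|z|^2+2B|z|},\qquad\rho(0)=1,\qquad\rho'(0)=0.$$

Let $\zeta=\exp(-K'M^2\log M)$, with $K'$ a large constant. For sufficiently large $K$, (8) gives

$$|\rho(k\xi_x)-e^{2\pi ikp_j}|\le\zeta/4\qquad(x\in C_j,\ \xi_x\in I,\ |k|\le2). \tag{9}$$

Thus the entire functions

$$G(z)=\rho(z)\rho(-z)-1,\qquad F(z)=\rho(2z)-\rho(z)^2$$

have modulus at most $\zeta$ on $I$, and at most $\Lambda=e^{CM^2}$ on $|z|\le9M$.

Let $z_0$ be the midpoint of $I$. If $\ell>0$, $\ell/4\le r\le r'/4$ and $r'\le8M$, then

$$|F|,|G|\le\zeta^\theta\Lambda\quad\text{on }|z-z_0|\le r,\qquad\theta=\frac{\log(r'/4r)}{\log(2r'/\ell)}. \tag{10}$$

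To see this, substitute $z=z_0+\ell(w+w^{-1})/4$ and apply Hadamard's three-circles theorem with radii $1$, $8r/\ell$ and $2r'/\ell$. The first circle maps onto $I$. The second maps to an ellipse enclosing the disc of radius $r$. The third maps into the disc of radius $r'$.

*Step 3: $\ell\ge cM^{-4}$.* We may assume $\ell<1$. Recall that $|e^{2\pi iy}-1|\ge4\operatorname{dist}(y,\mathbb Z)$. By (9), two cells whose propensities differ by at least $\gamma$ give points of $I$ where the values of $\rho$ differ by at least $3\gamma$. In particular $\ell>0$.

Apply (10) with $r=\sqrt\ell$ and $r'=8$, so that $\theta\ge1/4$. Then $|G|<1$ on $|z-z_0|\le\sqrt\ell$, and $\rho$ has no zero in this disc. So $\log\rho$ is holomorphic there, with real part at most $CM^2$. On $I$ we have $1/2\le|\rho|\le2$.

Carathéodory's inequality states that $|h'(\xi)|\le2(\sup\operatorname{Re}h-\operatorname{Re}h(\xi))/r$ for $h$ holomorphic on a disc of radius $r$ about $\xi$. Applying it to $\log\rho$ with radius $\sqrt\ell/2$ gives $|\rho'|\le CM^2/\sqrt\ell$ on $I$. Hence $3\gamma\le CM^2\sqrt\ell$.

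*Step 4: the contradiction.* Apply (10) with $r=M$ and $r'=8M$. By Step 3, $\theta\ge c/\log M$. So on $[0,\xi_0]$,

$$|F|\le\zeta':=e^{-(cK'-C)M^2}.$$

Put $e_i=|\rho(\xi_0/2^i)-1|$. Then $e_{i-1}\le2e_i+e_i^2+\zeta'$, which implies

$$1+e_{i-1}+\zeta'\le(1+e_i+\zeta')^2.$$

Choose $L$ with $\zeta'^{-1/2}\le2^L\le2\zeta'^{-1/2}$. Since $|\rho(z)-1|\le C|z|^2$ on the unit disc,

$$\log(1+e_0)\le2^L(CM^24^{-L}+\zeta')\le CM^2\sqrt{\zeta'}.$$

For large $K'$ this gives $e_0\le\gamma$. But (9) and $p_j\in[\gamma,1-\gamma]$ give $e_0\ge3\gamma$. Therefore $\sup|\Delta|<\epsilon$.

Finally, for $x\in C_j$ and $X\in C_j$, the variable $W+g(x,a)$ differs from $R$ by at most $\epsilon+B\eta$. Together with the Kolmogorov bound and $W\perp X$, this gives the bound on the Lévy distance. ∎

### A.6 Proof of Theorem 6

Let $\phi$ be the density of $\hat W$, and define

$$\Pi(w)=\epsilon\sum_{k\in\mathbb Z}\phi(w+k\epsilon),\qquad\phi_\epsilon=\phi/\Pi.$$

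Then $\phi_\epsilon$ is a probability density that is uniform modulo $\epsilon$. It has a finite mean because $\Pi$ is bounded below.

For $s\in[0,1]$, condition the density $\phi_\epsilon(\cdot-s\epsilon)$ on the coset $u+\epsilon\mathbb Z$. The resulting mass function is proportional to $\phi(\cdot-s\epsilon)$. Let $Q_{u,s}$ be its quantile function. By log-concavity these laws have monotone likelihood ratios in $s$, so

$$Q_{u,0}\le Q_{u,s}\le Q_{u,1}=Q_{u,0}+\epsilon.$$

Draw $u$ uniformly on $[0,\epsilon)$ and $U$ uniformly on $[0,1]$, independently of each other and of $X$. Set

$$R=Q_{u,0}(U),\qquad A=\frac{Q_{u,p(X)}(U)-R}{\epsilon},\qquad W=R+\epsilon(A-p(X)).$$

Both quantiles lie in the same coset, so $A\in\{0,1\}$. Given $X$, both $R$ and $W$ have density $\phi_\epsilon$. In particular $\mathbb E[A\mid X]=p(X)$. Thus $Y=\hat f(X,A)+R$ is generated by (5) with $g(x,a)=-\epsilon(a-p(x))$. This is the second process.

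For the first process, let the twin be correct, so that $R$ has density $\phi$. Draw $A$ from the same conditional law given $(X,R)$ as above. The likelihood ratio of the first observational law to the second is $\Pi(R)$. Under the second law $R$ is uniform modulo $\epsilon$, so Parseval's identity gives $\mathbb E[\Pi(R)^2\mid X]=1+\kappa$. By Cauchy–Schwarz, the propensities differ by at most $\sqrt\kappa$.

The total variation distance between the $n$-sample laws is at most $\frac12\sqrt{(1+\kappa)^n-1}$. For it to reach $1/3$ we need $n\kappa\ge\log(13/9)>1/3$. ∎

### A.7 Proof of Proposition 7

We work on $\mathcal E$ and use Step 1 of Section A.5.

(a) Put $D=\sup|\Delta|$. By (7), for $x\in C_j$,

$$\mathbb Ee^{i(W'-\mu)}=\mathbb E\big[e^{iR}e^{-i\Delta(x)(A-p_j)}\mid X\in C_j\big]+O(\tau)=\hat\psi(1)-i\Delta(x)\lambda_j+O(\tau+D^2).$$

So all the numbers $\Delta(x)\lambda_j$ agree up to $O(\tau+D^2)$.

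Take cells with $|\operatorname{Im}(\lambda_j\lambda_l^*)|\ge\gamma$, and points $x\in C_j$ and $x'\in C_l$. Multiply $\Delta(x)\lambda_j-\Delta(x')\lambda_l$ by $\lambda_l^*$ and take imaginary parts. This gives $\Delta(x)=O(\tau+D^2)$, so the common value is also $O(\tau+D^2)$. Since every $|\lambda_j|\ge\gamma$, we obtain $D\le C(\tau+D^2)$ for some $C\ge1$.

For small $\eta$, the proof of Theorem 5(a) gives $D<1/(2C)$. Hence $D\le2C\tau$.

(b) Take $C_1$ to be the cell with no treated observation, so that $p_1\le\eta$. Then $V-\mu=\hat W-\Delta(x_1)(A-p_1)$, and

$$|\psi(\xi)-\hat\psi(\xi)|\le4B\eta|\xi|\le\tau|\xi|.$$

On a cell with $\tilde p_j\in[2\gamma,1-2\gamma]$, (8) now gives $4\gamma|\hat\psi(\xi_x)|\le5\tau|\xi_x|$ wherever $\Delta(x)\neq0$. Since $|\xi_x|\ge\pi/B$, the lower bound on $|\hat\psi|$ yields $|\Delta(x)|^{b+1}\le C\tau$. ∎
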